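# A short proof of sparsity and a corrected oracle property for spatial semivarying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang (2018) stated selection consistency and an oracle property for a group $L_r$ penalized spline M-estimator on an exponentially mixing random field. We give a short, self-contained proof based on one linearization of the score, which follows from monotonicity and a cumulant bound. It covers $1\le r\le2$ and smoothness $\gamma>3/2$ in every lattice dimension. We use the original conditions together with standard spline design assumptions, including two-sided bounds on the density of the index variable. Sparsity and the nonparametric rate then hold as originally stated. The stated normal limit is false in general: its covariance omits the dependence between sites, and for $r=1$ the penalty can cause a bias. We prove the corrected limit, which for $r<2$ needs one more condition on the tuning parameters. Examples show that both corrections and both density bounds are needed.

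**Keywords** Random fields · Variable selection · Penalized M-type estimator · B-splines · Cumulants · Oracle property

## 1 Introduction

Semivarying coefficient models allow some regression effects to change with an index variable while the others stay constant. For lattice data, Wang (2018) proposed to select both kinds of effects by a penalized spline fit with a general convex loss. This paper concerns the proof of the two main theorems of that work, on sparsity and on the oracle property.

Several related estimators have been studied. For random fields, Hallin et al. (2004) treated local linear regression, Gao et al. (2006) partially linear regression, and Lu et al. (2014) local M-estimation of functional coefficients. Wang et al. (2009) considered spline quantile regression in partially linear varying coefficient models. Linear expansions of nonsmooth M-estimators were obtained by Chao et al. (2017) and Cattaneo et al. (2024) for independent data, and by Kong et al. (2010) and Luo and Zhou (2026) for time series.

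The difficulty here is that the score may be discontinuous, its dimension grows, and the data are dependent. The argument of Wang (2018), the only one we know for these theorems, uses three separate uniform approximations: one for the rate, one for sparsity and one for normality. It also needs a Bernstein inequality for random fields, covariance estimates based on joint densities, and a random change of parameters. Several steps are referred to similar arguments in four other papers.

The present paper makes three contributions. (I) One uniform approximation, proved in full, gives all the conclusions. Apart from textbook facts about splines, convex functions and moments, only the classical covariance inequality is quoted. (II) The smoothness requirement drops from $\gamma>N+1/2$ to $\gamma>3/2$, no joint densities are needed, and every $r\in[1,2]$ is covered. (III) The normal limit is corrected. **Theorem 2(II) of Wang (2018) is false as printed.** The other assertions need bounds on the index density that are not among the printed conditions.

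The individual devices are known. Combining a grid with monotonicity goes back to Bahadur (1966). Chao et al. (2017) and Cattaneo et al. (2024) exploit the local support of B-splines, and theirs are the closest arguments to ours. The cumulant estimate is the usual clustering argument; see Reddy et al. (2018) and Döring et al. (2022). Checking that the fit in the true submodel solves the full problem is the primal–dual witness method of Wainwright (2009). The projection that isolates the parametric part is used as in Wang et al. (2009).

The saving comes from splitting every coordinate of the score, including the parametric ones, along the B-spline partition of unity. Each piece involves boundedly many parameters, so a grid of polynomial size and Markov's inequality control it.

Section 2 states the results. Section 3 gives the counterexamples. The proofs are in the Appendix.

## 2 Partially adaptive group penalized M-type estimator

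### 2.1 Spatial semiparametric varying coefficient models

Consider the model

$$Y_i=X_i^T\alpha_0(U_i)+Z_i^T\beta_0+\epsilon_i,\qquad i\in\mathbb Z^N,\tag{1}$$

where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and, after rescaling, $U_i\in[0,1]$. The data are observed on a rectangle of $n$ sites whose side lengths all tend to infinity. Sums over $i$ run over this rectangle. We drop the index $i$ for a generic observation.

For sets of sites $I,I'$, let $\alpha(I,I')$ be the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over events $A,A'$ determined by the observations in $I,I'$ respectively. The mixing condition is

$$\alpha(I,I')\le\psi(|I|,|I'|)\,\varphi(\operatorname{dist}(I,I')),\qquad \varphi(t)=O(e^{-\kappa t}),\quad\kappa>0.\tag{2}$$

Here $\varphi$ is nonincreasing and $\psi$ is nondecreasing in each argument. The growth of $\psi$ is unrestricted.

Only the first $v$ components of $\alpha_0$ and the first $c$ components of $\beta_0$ are nonzero. The corresponding subvectors are $X^*$, $Z^*$ and $\beta^*$.

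### 2.2 The main results

Let $\pi=(B_1,\dots,B_J)^T$ be the normalized B-spline basis of degree $\hbar$ with $K$ interior knots, so $J=K+\hbar+1$. Put $\Pi_i=X_i\otimes\pi(U_i)$ and $\Theta=(\theta_1^T,\dots,\theta_p^T)^T$. The estimator $(\widehat\Theta,\widehat\beta)$ is any minimizer of

$$Q=\sum_i\rho(Y_i-\Pi_i^T\Theta-Z_i^T\beta)+\sum_{k=1}^p\lambda^*_{nk}\|\theta_k\|_r+\sum_{k=1}^q\lambda^{**}_{nk}|\beta_k|,\tag{3}$$

and $\widehat\alpha_k=\pi^T\widehat\theta_k$. The loss $\rho$ is convex, and $\Psi(x)$ is a fixed element of its subdifferential $\partial\rho(x)$. The tuning parameters are nonnegative. With $\min\emptyset=\infty$, set

$$a_n^*=\max_{k\le v}\lambda^*_{nk},\quad b_n^*=\min_{k>v}\lambda^*_{nk},\quad a_n^{**}=\max_{k\le c}\lambda^{**}_{nk},\quad b_n^{**}=\min_{k>c}\lambda^{**}_{nk}.$$

**Definition 1** The class $\mathscr H_\gamma$ consists of the functions on $[0,1]$ whose derivative of order $m=\lceil\gamma\rceil-1$ is Hölder continuous with exponent $\gamma-m$.

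We use the following conditions.

- **C0.** The knot spacings are uniformly of exact order $1/K$, $\hbar+1\ge\gamma$, and $K\asymp n^{1/(2\gamma+1)}$. The density $f$ of $U$ is bounded away from zero and infinity.
- **C1.** $\alpha_{0k}\in\mathscr H_\gamma$ for $k\le v$, where $\gamma>3/2$.
- **C2.** The field is strictly stationary and satisfies (2).
- **C3.** $X$ and $Z$ are bounded. The eigenvalues of $E(XX^T\mid U=u)$ are bounded away from zero, uniformly in $u$.
- **C4.** $E|\Psi(\epsilon)|^\nu<\infty$ for some $\nu>2$. For some $b=b(X,Z,U)$ bounded away from zero and infinity, and some $s_0>0$,
$$|E\{\Psi(\epsilon+s)\mid X,Z,U\}-bs|\le Cs^2\qquad(|s|\le s_0).$$
In particular $E\{\Psi(\epsilon)\mid X,Z,U\}=0$.
- **C5.** For $|s|\le s_0$, $E[\{\Psi(\epsilon+s)-\Psi(\epsilon)\}^2\mid X,Z,U]\le C|s|$ and $\sup_x|\Psi(x+s)-\Psi(x)|\le C$.
- **C6.** The projections in Definition 2 below exist. With probability tending to one, the eigenvalues of $\Xi_n^*/n$ and $\Lambda_n^*/n$ are bounded away from zero.
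- **C7.** $\max(a_n^*,a_n^{**})(K/n)^{1/2}\to0$, $b_n^*n^{-1/2}\to\infty$ and $b_n^{**}(nK)^{-1/2}\to\infty$.

*Remark 1* C1–C7 are the hypotheses of Wang (2018), with C1 and C2 weakened. The existence of the projections is presupposed there too. C4 and C5 are written with uniform constants, as in Assumptions 3 and 4 of Lu et al. (2014), to which Wang refers.

The printed C3 says "bounded in probability". At a single site this is vacuous. Uniformly over the sample, it is equivalent to boundedness by the law of large numbers.

C0 makes the design assumptions explicit. The knot and degree assumptions underlie Wang's Lemma 1, and the exact order of $K$ is used in Wang's formula (22). Examples 3 and 4 show that neither density bound can be deleted.

**Theorem 1** (Estimation sparsity) *Assume C0–C7 and $1\le r\le2$. With probability tending to one, $Q$ has a minimizer, and every minimizer satisfies*

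(I) $\widehat\alpha_k\equiv0$ *for* $k>v$;

(II) $\widehat\beta_k=0$ *for* $k>c$.

**Definition 2** Let $\mathfrak F$ be the linear space of functions $X^{*T}h(U)$ with $h_1,\dots,h_v\in\mathscr H_\gamma$. For $k\le c$, let $g_k^*\in\mathfrak F$ minimize $E\{b(Z_k-g)^2\}$ over $g\in\mathfrak F$. Put $\widetilde Z=Z^*-(g_1^*,\dots,g_c^*)^T$.

The matrices used by Wang (2018) are

$$\Xi_n^*=\sum_i b_i\widetilde Z_i\widetilde Z_i^T,\qquad\Lambda_n^*=\sum_iE\{\Psi^2(\epsilon_i)\}\widetilde Z_i\widetilde Z_i^T.$$

Write $\Xi=E\Xi_n^*/n$ and $\Lambda=E\Lambda_n^*/n$, and define the long-run covariance

$$\Sigma=\sum_{j\in\mathbb Z^N}E\{\Psi(\epsilon_0)\Psi(\epsilon_j)\widetilde Z_0\widetilde Z_j^T\}.$$

**Theorem 2** (Oracle property) *Assume C0–C7 and $1\le r\le2$.*

(I) *For $k\le v$,*

$$\frac1n\sum_i\{\widehat\alpha_k(U_i)-\alpha_{0k}(U_i)\}^2=O_p(n^{-2\gamma/(2\gamma+1)}).$$

(II) *We have*

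$$\sqrt n\,\Xi(\widehat\beta^*-\beta_0^*)=\frac1{\sqrt n}\sum_i\widetilde Z_i\Psi(\epsilon_i)+O_p\!\left(\frac{a_n^*K^{1/r}}{\sqrt n}\right)+o_p(1).\tag{4}$$

*Suppose also that*

$$a_n^*K^{1/r}n^{-1/2}\to0,\tag{5}$$

*which for $r=2$ is already part of C7. Then*

$$\Lambda_n^{*-1/2}\Xi_n^*(\widehat\beta^*-\beta_0^*)\to_dN(0,\Lambda^{-1/2}\Sigma\Lambda^{-1/2}).\tag{6}$$

The theorem also applies to the unpenalized fit in the true submodel. Under (5), that fit and $\widehat\beta^*$ therefore have the same limit law, which is the oracle property.

*Remark 2* Wang (2018) asserts (6) with covariance $I_c$, for $r=1,2$ and without (5). Given (5), that assertion holds if and only if $\Sigma=\Lambda$. This equality holds, for example, when the vectors $\widetilde Z_i\Psi(\epsilon_i)$ are uncorrelated and $E\{\Psi^2(\epsilon)\mid X,Z,U\}$ is constant.

The original proof omits the covariances between sites, and it drops the group penalty after its formula (54). A covariance summed over all lags already appears in Gao et al. (2006).

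## 3 Counterexamples

Each example satisfies the printed conditions of Wang (2018). Examples 1 and 2 also satisfy C0. Examples 3 and 4 satisfy all of C0 except one density bound.

Throughout, $N=1$, $\rho(x)=x^2/2$, the knots are equally spaced, and the $U_i$ are i.i.d. The variables $\zeta_i,\zeta_i',e_i$ are independent symmetric signs, independent of the $U_i$. Residuals are denoted by $\widehat\epsilon_i$.

**Example 1** (The covariance) Let $p=v=q=c=1$, $X=1$, $\alpha_0\equiv1$, $\beta_0=1$ and $f=1$. Take tuning parameters equal to one, and

$$Z_i=(\zeta_i+\zeta_{i+1})/\sqrt2,\qquad\epsilon_i=(e_i+e_{i+1})/\sqrt2.$$

The field is 1-dependent, $\widetilde Z=Z$ and $\Lambda=1$, whereas $\Sigma=1+2\cdot\frac12\cdot\frac12=\frac32$. By (6), the limit is $N(0,3/2)$ for both $r=1$ and $r=2$.

**Example 2** (The bias for $r=1$) In Example 1, take instead $Z_i=1+\zeta_i$, $\epsilon_i=e_i$, $r=1$, $\lambda_{n1}^{**}=0$, and any $\lambda=\lambda_{n1}^*$ allowed by C7. Then $\widetilde Z=\zeta$ and $\Xi_n^*=\Lambda_n^*=n$.

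By (13) below, $\max_s|\widehat\theta_s-1|=O_p(K/\sqrt n)=o_p(1)$. With probability tending to one all $\widehat\theta_s$ are thus positive, and the first-order conditions are

$$\sum_iZ_i\widehat\epsilon_i=0,\qquad\sum_iB_s(U_i)\widehat\epsilon_i=\lambda\quad(s\le J).$$

Since $\sum_sB_s=1$, they give $\sum_i\zeta_i\widehat\epsilon_i=-J\lambda$. This sum is the term $AS$ in (14) below. Hence

$$\sqrt n(\widehat\beta-\beta_0)-J\lambda/\sqrt n\to_dN(0,1).$$

So (5) is necessary here for a centered limit. For $\lambda=\sqrt nK^{-3/4}$, C7 holds and $\sqrt n(\widehat\beta-\beta_0)\to\infty$ in probability.

**Example 3** (No lower density bound) Let $q=0$, $p=v=1$, $X=1$, $\alpha_0\equiv1$, $\epsilon_i=e_i$ and $f(u)=5u^4$. Take $r=1$, $\gamma=\hbar=3$ and $\lambda^*_{n1}=K^{5/2}$. Then $n\asymp K^7$.

Fix $M$ and suppose that $\sum_i\{\widehat\alpha(U_i)-1\}^2\le MK$. The supports of $B_1,\dots,B_4$ contain $O_p(K^2)$ observations. By Cauchy–Schwarz, $\sum_iB_s(U_i)\widehat\epsilon_i=O_p(K^2)=o_p(\lambda^*_{n1})$ for $s\le4$, which forces $\widehat\theta_s=0$.

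Thus $\widehat\alpha=0$ on the first knot interval. That interval holds a number of observations of exact order $K^2$, contradicting the supposition. The supposition therefore has probability tending to zero, and the rate in Theorem 2(I) fails.

**Example 4** (No upper density bound) Let $q=0$, $p=3$, $v=1$, $\alpha_{01}(u)=u^2$, $\epsilon_i=e_i$ and $f(u)=u^{-3/4}/4$. Put $X=(1,\,U^{1/10}+\zeta,\,U^{1/5}+\zeta')^T$. Take $\gamma=2$, $\hbar=1$, $\lambda^*_{n1}=0$ and $\lambda^*_{n2}=\lambda^*_{n3}=\sqrt n\log n$. With $\Delta=1/(K+1)$, we have $B_1(u)=(1-u/\Delta)_+$.

Suppose that $\widehat\alpha_2\equiv\widehat\alpha_3\equiv0$. For $U_i\le\Delta$ we then have $\widehat\epsilon_i=e_i+\Delta^2\sum_{j=0}^2x_j(U_i/\Delta)^j$ with $x_2=1$. Chebyshev's inequality gives, for $k=1,2,3$,

$$\sum_iX_{ik}B_1(U_i)\widehat\epsilon_i=O_p(\sqrt n)+n\Delta^{9/4+(k-1)/10}\sum_{j=0}^2\{G_{kj}+o_p(1)\}x_j,$$

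where $G_{kj}=\int_0^1t^{(k-1)/10+j}(1-t)f(t)\,dt$. The matrix $G$ is nonsingular, because the sign changes of a nonzero quadratic in $t$ can be matched by a nonzero quadratic in $t^{1/10}$.

One of the three sums therefore has order at least $n\Delta^{49/20}\asymp\sqrt nK^{1/20}$. The first-order conditions bound each of them by $\sqrt n\log n$. Hence the event in Theorem 1(I) has probability tending to zero.

## 4 Appendix

Below, $\|\cdot\|$ is the Euclidean norm, $n$ is large, and $C$ denotes constants independent of $n$. Put $\delta_n=(K/n)^{1/2}\asymp K^{-\gamma}$. Since $\gamma>3/2$, we can fix $\eta>0$ with $K\le Cn^{1/4-2\eta}$.

We use three textbook properties of B-splines (Schumaker 1981, Chapters 4 and 6; DeVore and Lorentz 1993, Chapter 5).

- **S1.** $B_s\ge0$, $\sum_sB_s=1$, and $B_sB_t=0$ for $|s-t|>\hbar$. The support of $B_s$ has length at most $C/K$, so $EB_s(U)\le C/K$.
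- **S2.** $\int_0^1(\pi^T\theta)^2\asymp\|\theta\|^2/K$, uniformly in $\theta$.
- **S3.** Each $h\in\mathscr H_\gamma$ is within $O(K^{-\gamma})$ of a spline in the supremum norm.

We also use the covariance inequality (Davydov 1968; Doukhan 1994, Section 1.2). If $\xi,\xi'$ are determined by the observations in $I,I'$, then

$$|\operatorname{Cov}(\xi,\xi')|\le12\,\alpha(I,I')^{1-2/t}\|\xi\|_{L^t}\|\xi'\|_{L^t},\qquad2<t\le\infty.\tag{7}$$

For a function $h$ of one observation, let $h_i$ be its value at site $i$, and put $T(h)=\sum_i(h_i-Eh)$.

**Lemma 1** *Assume C2.*

(a) $ET(h)^2\le Cn\|h\|_{L^\nu}^2$.

(b) *Let $\mathcal G_n$ be a nonrandom family of at most $n^C$ functions bounded by $C$. With probability tending to one, $|T(h)|\le n^\eta(1+nEh^2)^{1/2}$ for all $h\in\mathcal G_n$.*

(c) *For fixed $h\in L^\nu$, $n^{-1/2}T(h)\to_dN\big(0,\sum_j\operatorname{Cov}(h_0,h_j)\big)$.*

*Proof* By (2) and (7), $\sum_j|\operatorname{Cov}(h_0,h_j)|\le C\|h\|^2_{L^\nu}$. This proves (a). By dominated convergence, it also shows that $ET(h)^2/n$ tends to the variance in (c).

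Let $|h|\le1$ and $l=(\log n)^2$. We claim that for every $m\ge2$ the $m$th cumulant satisfies

$$|\operatorname{cum}_mT(h)|\le C_m(1+nEh^2)\,l^{Nm}.\tag{8}$$

This cumulant is the sum of the joint cumulants $\operatorname{cum}(h_{i_1},\dots,h_{i_m})$ over all $m$-tuples of sites. Each joint cumulant is a fixed linear combination of the products $\prod_{D\in\mathcal P}E\prod_{k\in D}h_{i_k}$, where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. By Hölder's inequality, it is at most $C_mE|h|^m\le C_mEh^2$ in absolute value.

Join two sites of a tuple if their distance is at most $l$. At most $C_mnl^{N(m-1)}$ tuples are connected, so their contribution obeys (8).

Any other tuple splits into two groups more than $l$ apart. Replace the variables of one group by an independent copy of that group. The joint cumulant becomes zero, while by (7) each mixed moment changes by at most $12\psi(m,m)\varphi(l)$. These tuples therefore contribute at most $C_mn^m\varphi(l)=O(1)$. This proves (8).

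By (8), the centered variable $T(h)/\{l^N(1+nEh^2)^{1/2}\}$ has bounded cumulants, and hence bounded moments, of each order. By Markov's inequality, the bound in (b) fails for a given $h\in\mathcal G_n$ with probability at most $C_m(l^Nn^{-\eta})^m$ for every even $m$. Take $m$ large and sum over $\mathcal G_n$ to obtain (b).

For bounded $h$, (8) shows that the cumulants of $n^{-1/2}T(h)$ of order at least three tend to zero. So (c) follows by the method of moments. For general $h$, truncate. By (a), the resulting error in $n^{-1/2}T(h)$ is small in $L^2$, uniformly in $n$. □

The vector $\widetilde Z$ is bounded. By Lemma 1(a), $\Xi_n^*/n\to\Xi$ and $\Lambda_n^*/n\to\Lambda$ in probability. Both limits are positive definite by C6.

Use S3 to choose $\theta_k^0$ with $\sup|\alpha_{0k}-\pi^T\theta_k^0|\le C\delta_n$, taking $\theta_k^0=0$ for $k>v$. Define

$$W=\begin{pmatrix}Z\\K^{1/2}\Pi\end{pmatrix},\qquad w=\begin{pmatrix}\beta-\beta_0\\K^{-1/2}(\Theta-\Theta^0)\end{pmatrix},\qquad R=X^T\alpha_0(U)-\Pi^T\Theta^0.$$

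The residual at $w$ is $\epsilon-d(w)$, where $d(w)=W^Tw-R$. Note that $\|W\|_1\le CK^{1/2}$ and $|R|\le C\delta_n$.

Let $\mathcal A$ be the subspace on which the coordinates of all irrelevant variables vanish. Write $w=w_{\mathcal A}+w_\perp$ for the orthogonal decomposition.

**Lemma 2** *There is $c_0>0$ such that*

$$E(W^Tw)^2\le C\|w\|^2\ \text{ for all }w,\qquad E\{b(W^Tw)^2\}\ge c_0\|w\|^2\ \text{ for }w\in\mathcal A.\tag{9}$$

*Moreover,*

$$E\{b\widetilde Z\,d(w)\}=\Xi(\beta^*-\beta_0^*)\qquad\text{for }w\in\mathcal A.\tag{10}$$

*Proof* The upper bound follows from S2, C0 and C3. By Definition 2, $E\{b\widetilde ZX^{*T}h(U)\}=0$ for polynomial $h$. By density, this holds for every square integrable $h$, which gives (10).

For $w\in\mathcal A$, write $W^Tw=Z^{*T}x+X^{*T}h(U)$, where $x=\beta^*-\beta_0^*$ and $h$ is a vector of splines. Orthogonality gives $x^T\Xi x\le E\{b(W^Tw)^2\}$. By C3,

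$$E\|h(U)\|^2\le CE\{X^{*T}h(U)\}^2\le CE(W^Tw)^2+C\|x\|^2.$$

Finally, $\|w\|^2\le\|x\|^2+CE\|h(U)\|^2$ by S2 and C0. These three inequalities give the lower bound. □

Call $S$ a *score at $w$* if $S=\sum_iW_i\xi_i$ with $\xi_i\in\partial\rho(\epsilon_i-d_i(w))$. The subgradients of $L(w)=\sum_i\rho(\epsilon_i-d_i(w))$ are exactly the negatives of the scores (Rockafellar 1970, Theorems 23.8 and 23.9). Put $S^0=\sum_iW_i\Psi(\epsilon_i)$.

**Lemma 3** (a) $\|S^0\|=O_p(n\delta_n)$.

(b) *Fix $M$. With probability tending to one, every score $S$ at every $w$ with $\|w\|\le M\delta_n$ satisfies*

$$\big\|S-S^0+nE\{bWd(w)\}\big\|\le C_Mn^{1/2-\eta}.\tag{11}$$

Here and below, expectations are taken with $w$ held fixed.

*Proof* (a) For each fixed vector $\sigma$ of signs, $|\sigma^TW|\le CK^{1/2}$. So $E(\sigma^TS^0)^2\le CnK$ by C4 and Lemma 1(a). Averaging over all $\sigma$ gives $E\|S^0\|^2\le CnK=C(n\delta_n)^2$.

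(b) Constants may now depend on $M$. Let $V$ be the product of one $B_s(U)$ with the positive or negative part of one coordinate of $(X,Z)$. There are $O(K)$ such weights, and they satisfy $0\le V\le C$ and $EV\le C/K$. It suffices to prove, simultaneously for all $V$, $w$ and $\xi_i$, that

$$\Big|\sum_iV_i\{\xi_i-\Psi(\epsilon_i)\}+nE\{bVd(w)\}\Big|\le Cn^{1/4+\eta}.\tag{12}$$

Indeed, each of the $pJ$ spline coordinates of $W$ is $K^{1/2}$ times a difference of two weights. Since $\sum_sB_s=1$, each of the other $q$ coordinates is a sum of $J$ such differences. So (12) bounds the norm in (11) by $CKn^{1/4+\eta}\le Cn^{1/2-\eta}$.

On $\{V\ne0\}$, all coordinates of $W$ vanish outside a fixed set of at most $q+p(2\hbar+1)$ indices. Round these coordinates of $w$ toward zero to multiples of $n^{-2}$, and set the others to zero. The resulting vector $w'$ takes at most $n^C$ values. It satisfies $\|w'\|\le\|w\|$, and $|d(w)-d(w')|<1/n$ on $\{V\neq0\}$. Define

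$$h^\pm=V\{\Psi(\epsilon-d(w')\pm1/n)-\Psi(\epsilon)\}.$$

Since $\partial\rho$ is monotone,

$$h_i^-\le V_i\{\xi_i-\Psi(\epsilon_i)\}\le h_i^+.$$

The shifts in $h^\pm$ are at most $\tau=CK^{1/2}\delta_n=CKn^{-1/2}$, and $\tau\to0$. Hence C5 and C4 give

$$|h^\pm|\le C,\qquad nE(h^\pm)^2\le\frac{Cn\tau}K\le Cn^{1/2},$$

$$n\big|Eh^\pm+E\{bVd(w)\}\big|\le\frac{Cn}K\Big(\tau^2+\frac1n\Big)\le CK\le Cn^{1/4}.$$

There are only polynomially many functions $h^\pm$. By Lemma 1(b), with probability tending to one they all satisfy $|T(h^\pm)|\le Cn^{1/4+\eta}$. This proves (12). □

From now on, regard $Q$ as a function of $w$ and write $Q=L+P_{\mathcal A}+P_\perp$. Here $P_{\mathcal A}$ is the penalty on the relevant variables and $P_\perp$ the penalty on the others.

For $1\le r\le2$ we have $\|\theta\|\le\|\theta\|_r\le J^{1/r-1/2}\|\theta\|$. Thus $P_{\mathcal A}$ is Lipschitz with constant $\ell_n$, and $P_\perp(w)\ge\mu_n\|w_\perp\|$, where

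$$\ell_n=C(a_n^*K^{1/r}+a_n^{**}),\qquad\mu_n=\min(K^{1/2}b_n^*,\,b_n^{**}).$$

By C7, $\ell_n/(n\delta_n)\to0$ and $\mu_n/(n\delta_n)\to\infty$.

*Proof of Theorem 2(I)* We first treat the minimizers of $Q$ on $\mathcal A$. The next proof shows that they are exactly the global minimizers.

Fix $\varepsilon>0$ and choose $M_0$ with $\Pr(\|S^0\|>M_0n\delta_n)<\varepsilon$. By (9) and Cauchy–Schwarz, $\|E(bWR)\|\le C_1\delta_n$. Put $M=(M_0+C_1+2)/c_0$. We work on the event that $\|S^0\|\le M_0n\delta_n$ and (11) holds. Its probability exceeds $1-2\varepsilon$ for large $n$.

Let $w\in\mathcal A$ with $\|w\|=M\delta_n$. The right side of (11) is less than $n\delta_n$. So by (9), every score at $w$ satisfies

$$-w^TS\ge(c_0M-C_1-M_0-1)\,n\delta_n\|w\|=n\delta_n\|w\|>\ell_n\|w\|.$$

The convex function $t\mapsto Q(tw)$ therefore has a positive left derivative at $t=1$. It follows that $Q$ attains its minimum on $\mathcal A$, and that every minimizer $\widehat w$ on $\mathcal A$ satisfies

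$$\|\widehat w\|<M\delta_n.\tag{13}$$

By S1 and Lemma 1(b), $\max_s\sum_iB_s(U_i)\le Cn/K$ with probability tending to one. Jensen's inequality gives $(\pi^T\theta)^2\le\sum_sB_s\theta_s^2$. Therefore

$$\frac1n\sum_i\{\widehat\alpha_k(U_i)-\alpha_{0k}(U_i)\}^2\le\frac CK\|\widehat\theta_k-\theta_k^0\|^2+C\delta_n^2\le C(M^2+1)\delta_n^2.$$

Since $\delta_n^2\asymp n^{-2\gamma/(2\gamma+1)}$, this is the stated rate. □

*Proof of Theorem 1* Stay on the same event, and let $\widehat w$ minimize $Q$ on $\mathcal A$. By the sum rule for subdifferentials, there is a score $S$ at $\widehat w$ with $S_{\mathcal A}\in\partial P_{\mathcal A}(\widehat w)$. In particular $\|S_{\mathcal A}\|\le\ell_n$.

By (9), (11) and (13), $\|S\|\le C_Mn\delta_n<\mu_n$. For any $w$, the subgradient inequalities for $L$ and $P_{\mathcal A}$ give

$$Q(w)-Q(\widehat w)\ge(S_{\mathcal A}-S)^T(w-\widehat w)+P_\perp(w)\ge(\mu_n-\|S\|)\,\|w_\perp\|.$$

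So $\widehat w$ is a global minimizer, and every global minimizer lies in $\mathcal A$. Since $\varepsilon$ is arbitrary, this proves both parts of Theorem 1 and completes the proof of Theorem 2(I). □

*Proof of Theorem 2(II)* Apply S3 to the coefficient functions of $g_1^*,\dots,g_c^*$. This gives a nonrandom matrix $A$, with $c$ rows lying in $\mathcal A$, such that $\|AW-\widetilde Z\|\le C\delta_n$. Since $AW$ is bounded, the lower bound in (9) shows that the rows of $A$ have bounded norm.

By C4 and Lemma 1(a),

$$AS^0=\sum_i\widetilde Z_i\Psi(\epsilon_i)+O_p(\sqrt n\,\delta_n).$$

By (9), (10) and (13),

$$nE\{bAWd(w)\}\big|_{w=\widehat w}=n\,\Xi(\widehat\beta^*-\beta_0^*)+O_p(n\delta_n^2),$$

and $n\delta_n^2=K=o(\sqrt n)$. Now apply $A$ to the vector in (11), using the score $S$ from the preceding proof. This yields

$$\sqrt n\,\Xi(\widehat\beta^*-\beta_0^*)=\frac1{\sqrt n}\sum_i\widetilde Z_i\Psi(\epsilon_i)-\frac{AS}{\sqrt n}+o_p(1).\tag{14}$$

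We have $\|AS\|=\|AS_{\mathcal A}\|\le C\ell_n$, and $a_n^{**}=o(\sqrt n)$ by C7. This proves (4).

By Lemma 1(c) and the Cramér–Wold device, the first term on the right of (4) converges in law to $N(0,\Sigma)$. Under (5), Slutsky's lemma gives (6). □
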